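# Sampling noise and the speed of cooling in adaptive simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing on a finite set when the energy at step $n$ is the mean of the first $K(n)$ terms of an integrable i.i.d. sample. A necessary and sufficient condition for convergence is obtained for all monotone cooling and sampling schedules, provided that the deepest local minima have no accidental ties. Suppose further that there are no accidental ties at all, that variances are finite, and that the deepest barriers are noisy. Then the noise never spoils a cooling schedule satisfying Hajek's condition, and it makes some schedule violating that condition succeed exactly when $\liminf K(n)/\log^2n=0$. Under the same assumptions the critical schedule is found when $K(n)$ is regularly varying in $\log n$ with positive index. Examples show that with accidental ties the noise can destroy convergence.

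*MSC:* 60J10; 60F15; 65C05

*Keywords:* Simulated annealing; Adaptive algorithm; Time-dependent energy; Hajek's condition; Law of the iterated logarithm

## 1. Introduction

In clustering and pattern recognition the function to be minimized is an expectation, known only through a sample. For instance, a list of standard patterns $x=(x^{(i)})$ is judged by $U(x)=E\min_i\|x^{(i)}-\xi\|^2$, while the images $\xi_1,\xi_2,\dots$ arrive one at a time. For such problems Gong et al. (2001) proposed to run simulated annealing on the mean of the first $K(n)$ observations. They proved convergence when the inverse temperature has increments at most $1/cn$, with $c$ above the Holley–Stroock constant $m$, and $K(n)$ grows regularly and faster than $n^{1+m/c}$.

When $U$ is known, Hajek (1988) determined exactly which cooling schedules succeed. Tsitsiklis (1989) allowed the transition probabilities to be perturbed by bounded factors. For time-dependent energies, sufficient conditions were given by Frigerio and Grillo (1993), Löwe (1996) and Del Moral and Miclo (1999). Noisy evaluations were treated by Gelfand and Mitter (1989), Gutjahr and Pflug (1996), Bouttier and Gavra (2019) and Shah (2020). These works regard the noise as an error to be kept small. Ball et al. (2003) instead use fresh noise at every step as a substitute for temperature.

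The error of a running mean is not fresh: it persists until the sample size has changed appreciably. Can this persistent error make the algorithm converge under a cooling schedule that fails for the true energy? We show that it can, and by how much.

Let $\mathbf X$ be a set of $N$ points, and $q_0$ an irreducible transition matrix reversible with respect to a probability $\mu_0>0$. Put $\alpha(x,y)=\mu_0(x)q_0(x,y)$. Let $U_1,U_2,\dots$ be i.i.d. integrable random vectors in $\mathbb R^{\mathbf X}$ with mean $U$, and let $S_k=k^{-1}\sum_{i\le k}U_i$. A *cooling schedule* $\beta_n\ge0$ and a *sampling schedule* $K(n)\in\{1,2,\dots\}$ are deterministic nondecreasing sequences tending to infinity. Given the sample $\omega$, the algorithm is the Markov chain $(Y_n)$, with law $Q_\omega$ and any initial distribution, such that

$$Q_\omega(Y_n=y\mid Y_{n-1}=x)=q_0(x,y)\exp\{-\beta_n(S_{K(n)}(y)-S_{K(n)}(x))^+\},\qquad y\ne x. \tag{1.1}$$

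For $V:\mathbf X\to\mathbb R$, let $H_V(x,y)$ be the minimum, over $q_0$-paths from $x$ to $y$, of the largest value of $V$ on the path. Write $H_V(x,B)=\min_{y\in B}H_V(x,y)$ and $H=H_U$. Let $G$ be the set of global minimizers of $U$, and

$$d=\max_{x\notin G}\,[H(x,G)-U(x)],\qquad D=\{x\notin G:\ H(x,G)-U(x)=d\}.$$

Throughout we assume $G\neq\mathbf X$ and $d>0$. The number $d\le m$ is Hajek's critical depth. Without noise, his necessary and sufficient condition is

$$\sum_n e^{-\beta_nd}=\infty. \tag{H}$$

We say that the algorithm *succeeds* if $Q_\omega(Y_n\in G)\to1$ for almost every $\omega$.

For $x\ne y$ with $U(y)\le U(x)$, put

$$r_n(x,y)=\exp\{-\beta_n[H_{S_{K(n)}}(x,y)-S_{K(n)}(x)]\},$$

and write $x\to y$ if

$$\sum_{j\ge0}E\min\Big\{1,\sum_{n:\ 2^j\le K(n)<2^{j+1}}r_n(x,y)\Big\}=\infty. \tag{1.2}$$

This is a deterministic relation. Our criterion is:

**(C)** For every $x\notin G$ there is a chain $x\to x_1\to\cdots\to x_k$ with $x_k\in G$.

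A tie $U(x)=U(y)$ is called *accidental* unless $U_1(x)=U_1(y)$ a.s. We use two hypotheses:

**(T)** There is no accidental tie between two points of $D$.

**(T\*)** There is no accidental tie between two points of $\mathbf X$.

**Main Theorem.** *The limit $p(\omega)=\lim_nQ_\omega(Y_n\in G)$ exists a.s.*

1. *If (C) fails, then $p<1$ a.s.*
2. *If (C) and (T) hold, then $p=1$ a.s.*
3. *If $\limsup_n\log n/\beta_n>d$, then $p=1$ a.s., whether or not (T) holds.*

For the next two theorems, assume (T\*), assume that $U_1$ has finite variances, and assume that

$$\sigma^2=\min\{\operatorname{Var}(U_1(z)-U_1(x)):\ x\in D,\ U(z)=U(x)+d\}>0 .$$

**Theorem 1.1.** *Under these assumptions:*

1. *A cooling schedule succeeds with every sampling schedule if and only if it satisfies (H).*
2. *It succeeds with some sampling schedule if and only if $\limsup_n\log n/\beta_n\ge d$.*
3. *Given $K$, some cooling schedule violating (H) succeeds with $K$ if and only if $\liminf_nK(n)/\log^2n=0$.*

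**Theorem 1.2.** *Under the same assumptions, let $K(n)\sim\kappa(\log n)$, where $\kappa$ is regularly varying with positive index. For large $n$ put*

$$\ell_n=\log\log\log n,\qquad\lambda_n=\frac{\sigma\log n}{d\sqrt{K(n)}},\qquad
F_n=\begin{cases}\ell_n+\lambda_n^2/2,&\lambda_n^2\le2\ell_n,\\ \lambda_n\sqrt{2\ell_n},&\lambda_n^2>2\ell_n,\end{cases}$$

*and define $\theta_n$ by*

$$d\beta_n=\log n+\log\log n+\theta_nF_n .$$

*The algorithm succeeds if $\limsup\theta_n<1$. If $\liminf\theta_n>1$, then $p<1$ a.s.*

**Remark 1.1.** Without noise, (C) is equivalent to (H), so the Main Theorem contains Hajek's theorem for reversible proposals. Part 3 gives convergence for $c>d$ with any sampling schedule and only a first moment. Unlike Gong et al. (2001), we give no rate.

**Remark 1.2.** Ties caused by relabelling the patterns are not accidental. If $\xi$ takes finitely many values, as a digitized image does, then (T\*) holds for every law of $\xi$ outside finitely many hyperplanes.

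**Remark 1.3.** Without noise the critical correction is $\ell_n$. With $K(n)=\lceil\log^an\rceil$ and $0<a<2$, it becomes $(\sigma/d)(\log n)^{1-a/2}\sqrt{2\ell_n}$. The two branches of $F_n$ are those of the free energy of Derrida's (1981) random energy model. Here $\ell_n$ plays the role of the entropy: it is asymptotically the logarithm of the number of times the sample size has doubled.

**Remark 1.4.** Neither hypothesis on ties can be dropped. In Example 3.1, (T) and (H) hold, yet the algorithm succeeds only if a certain random walk is recurrent. In Example 3.2, (C) and (H) hold and the algorithm does not succeed.

The mechanism is that the chain escapes from a trap while the sample underestimates the barrier. A related effect for barriers with stationary fluctuations is known in physics (Doering and Gadoua, 1992). Our proof reduces the chain to its deepest wells by means of capacities, as in the theory of metastability (Beltrán and Landim, 2010). It ends with an infinite-flow argument of the kind used for consensus algorithms by Touri and Nedić (2011).

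## 2. Proof of the Main Theorem

We first prove two facts about the sample, and then work with a fixed sequence of energies. Norms are supremum norms.

Call a sequence $V_n\to U$ *tame* if there is $C$ such that, for $0<\delta\le1$, every sequence $n_0<\dots<n_k$ with $\|V_{n_i}-V_{n_{i-1}}\|>\delta$ for all $i$ has $k\le C\delta^{-3}$.

**Lemma 2.1.** *Almost surely, $(S_{K(n)})$ is tame.*

**Proof.** For each $x$, $M_k=S_k(x)-U(x)$ is a reversed martingale tending to $0$. Let $T_l$ be its total number of upcrossings and downcrossings of the $2^{l+1}$ dyadic intervals of length $2^{-l}$ in $[-1,1]$. Doob's upcrossing inequality gives $ET_l=O(4^l)$, so $T_l=O(8^l)$ a.s. For large $k$ we have $|M_k|\le1$, and then every displacement larger than $2^{1-l}$ crosses one of these intervals. Sum over $x$. □

**Lemma 2.2.** *Let $\phi_n:\mathbb R^{\mathbf X}\to[0,\infty)$ be measurable, and*

$$Z_j=\min\Big\{1,\sum_{n:\ 2^j\le K(n)<2^{j+1}}\phi_n(S_{K(n)})\Big\}.$$

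*The series $\sum_n\phi_n(S_{K(n)})$ diverges a.s. if $\sum EZ_j=\infty$, and converges a.s. otherwise.*

**Proof.** Each block of indices is finite, so the series converges if and only if $\sum Z_j$ does. This proves the second assertion.

For the first we use the maximal correlation bound of Dembo et al. (2001), in the following form. Let $i<j$, and split $U_1,\dots,U_{2^j}$ into $2^{j-i-1}$ consecutive groups of size $2^{i+1}$. The variable $Z_j$ is symmetric in $U_1,\dots,U_{2^j}$. Hence the conditional expectations of $Z_j-EZ_j$ given the separate groups have equal variances. They are projections on mutually orthogonal subspaces, so each variance is at most $2^{i+1-j}\operatorname{Var}Z_j$.

Since $Z_i$ depends only on the first group, and $\operatorname{Var}Z_j\le EZ_j$,

$$|\operatorname{Cov}(Z_i,Z_j)|\le2^{(i+1-j)/2}(EZ_i\,EZ_j)^{1/2}.$$

Thus $\operatorname{Var}\sum_{j\le J}Z_j\le C\sum_{j\le J}EZ_j$, and Chebyshev's inequality finishes the proof. □

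Now fix a tame sequence $(V_n)$. Let $Q$ be the law of the chain (1.1) with $V_n$ in place of $S_{K(n)}$, and define $r_n$ accordingly. For the rest of this section, $x\to y$ means that $x\ne y$, $U(y)\le U(x)$ and $\sum_nr_n(x,y)=\infty$.

Let $\Delta$ be the smallest positive number of the form $U(x)-U(y)-U(x')+U(y')$. Then $\Delta\le d$, and distinct values of $U$ differ by at least $\Delta$. Also, $H(x,y)<U(x)+d$ implies $H(x,y)\le U(x)+d-\Delta$.

Fix $0<\varepsilon\le\Delta/4$. For each integer $l$, cut the interval $\{n:l\le\beta_n<l+1\}$ into consecutive pieces, called *epochs of level $l$*. A new epoch begins whenever $\beta_n$ or $V_n$ differs by more than $e^{-\varepsilon l/3}$ from its value, denoted by $b$ or $V$, at the first time of the current epoch. By tameness,

$$\text{there are at most }e^{\varepsilon l+o(l)}\text{ epochs of level }l. \tag{2.1}$$

An epoch $I=(s,t]$ has length $L=t-s$ and governs the steps from $Y_s$ to $Y_t$. We write $X\preceq X'$ if $X\le e^{o(b)}X'$, where $o(b)$ is a function of $b$ alone. We write $\tilde O(X')$ for a quantity whose modulus is $\preceq X'$. By (2.1), $\sum_I\tilde O(e^{-\Delta b})<\infty$.

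With a constant $v$ at our disposal in each epoch, put

$$\pi(x)=\mu_0(x)e^{-b(V(x)-v)},\qquad c(x,y)=\alpha(x,y)e^{-b(V(x)\vee V(y)-v)}.$$

In all late epochs, the probability of a step from $x$ to $y\ne x$ is

$$(1+\eta_n(x,y))\frac{c(x,y)}{\pi(x)},\qquad|\eta_n(x,y)|\le\eta:=e^{-\varepsilon b/4}\le\frac1{2N^2}. \tag{2.2}$$

Only such epochs will be considered. The estimates below also apply to any subinterval of an epoch, with the same $b$ and $V$.

Regard $c$ as a network of conductances, and write

$$J_\phi(x,y)=c(x,y)(\phi(x)-\phi(y)),\qquad J_\phi(x)=\sum_yJ_\phi(x,y),\qquad\mathcal E(\phi,\psi)=\sum_x\phi(x)J_\psi(x).$$

For $x\notin B\ne\emptyset$, let $h=h_{x,B}$ equal $1$ at $x$ and $0$ on $B$, with $J_h=0$ elsewhere. Put $\operatorname{cap}(x,B)=J_h(x)$. We use these standard facts (Lyons and Peres, 2016, Chapters 2 and 3):

- $0\le h\le1$, and $\operatorname{cap}(x,B)$ is the minimum of $\mathcal E(\phi,\phi)$ under the same boundary values.
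- $J_h\le0$ on $B$, with sum $-\operatorname{cap}(x,B)$.
- $|J_h(y,z)|\le\operatorname{cap}(x,B)$ on every edge.

Up to constant factors,

$$\operatorname{cap}(x,B)\asymp e^{-b(H_V(x,B)-v)},\qquad\frac{\operatorname{cap}(x,y)}{\pi(x)}\asymp r_n(x,y)\quad(n\in I). \tag{2.3}$$

For the lower bound on the capacity, keep only an optimal path. For the upper bound, test with the indicator of $\{x\}\cup\{y:H_V(x,y)<H_V(x,B)\}$. The second relation follows from the first and the definition of an epoch.

Start the chain at time $s$ with a subprobability $\nu$, and let $\tau\in[s,t]$ be a stopping time. Define

$$f(x)=\pi(x)^{-1}E\,\#\{n:\ s\le n<\tau,\ Y_n=x\}.$$

Summing the expected increments of $\phi(Y_n)$ and using (2.2) gives

$$\Big|E[\phi(Y_s)-\phi(Y_\tau)]-\sum_xf(x)J_\phi(x)\Big|\le\eta N^2\|f\|\max_{x,y}|J_\phi(x,y)|. \tag{2.4}$$

**Lemma 2.3.** *Let $x\notin B\neq\emptyset$.*

1. *$f(x)\le\max_Bf+\nu(B^c)/\operatorname{cap}(x,B)+\eta N^2\|f\|$.*
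2. *If $\nu$ is carried by $B$, then $\|f\|\le2\max_Bf$.*
3. *Started at $x$, the chain hits $B$ during the epoch with probability at most $2L\operatorname{cap}(x,B)/\pi(x)$.*

**Proof.** Part 1 is (2.4) with $\phi=h_{x,B}/\operatorname{cap}(x,B)$. Part 2 follows by applying it at a maximizer of $f$.

For part 3, stop on hitting $B$ or at time $t$. Then $f=0$ on $B$, and $\|f\|\le2f(x)\le2L/\pi(x)$ by part 2. By (2.4), the probability in question is at most $E[1-h_{x,B}(Y_\tau)]\le2f(x)\operatorname{cap}(x,B)$. □

**Lemma 2.4.** *Let $A$ be the set of minimizers of $U$ on a nonempty set $R$. If $Y_s\in A$, the probability that $Y_s,\dots,Y_t\in R$ and $Y_t\notin A$ is $\preceq e^{-\Delta b}$.*

**Proof.** Decompose according to the last visit to $A$, at time $t-j$. Start the chain at $a\in A$ at that time. Stop it at the first later time when it is outside $R\setminus A$, or at $t$. Then $f(a)=1/\pi(a)$. By Lemma 2.3(2), the expected time spent in $R\setminus A$ before stopping is at most $2\pi(R\setminus A)/\pi(a)\preceq e^{-\Delta b}$.

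Hence the chain stays in $R\setminus A$ through time $t$ with probability $\preceq e^{-\Delta b}/j$. For $j\ge2$ this is Markov's inequality, and for $j=1$ it follows from (2.2).

Choose $C$ so that, from any state, $A$ is reached within $N$ steps with probability at least $e^{-Cb}$. The terms $j\le e^{2Cb}$ have sum $\preceq be^{-\Delta b}\preceq e^{-\Delta b}$. The remaining terms together have probability at most $\exp(-e^{Cb}/2N)$. □

**Lemma 2.5.** *$\lim_nQ(Y_n\in G)=Q(Y_n\in G\text{ infinitely often})$.*

**Proof.** Apply Lemma 2.4 with $R=\mathbf X$, epoch by epoch. A chain that is in $G$ at time $s_0$ or later is then outside $G$ at any given subsequent time with probability at most $\delta(s_0)$, where $\delta(s_0)\to0$. The strong Markov property at the first visit to $G$ after $s_0$ gives the lower bound for the lower limit. Fatou's lemma gives the upper bound for the upper limit. □

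**Proposition 2.6.** *If (C) fails, then $Q(Y_n\in G\text{ infinitely often})<1$.*

**Proof.** There is a nonempty set disjoint from $G$ and closed under $\to$. Let $u$ be the minimum of $U$ on it, and $A$ the set of its points where $U=u$. Put $B=\{U\le u\}\setminus A$. Then $B\supset G$, and there is no arrow from $A$ to $B$.

Use Lemma 2.3(3), (2.3), and Lemma 2.4 with $R=B^c$. A chain that begins an epoch $I$ in $A$ hits $B$ during $I$, or ends $I$ outside $A$, with probability at most

$$C\sum_{n\in I}\sum_{a\in A,\ y\in B}r_n(a,y)+\tilde O(e^{-\Delta b}).$$

This is summable over epochs. So a chain that is in $A$ at a sufficiently late time avoids $B$ forever with positive probability. By irreducibility, $Q(Y_n\in A)>0$ for arbitrarily large $n$. □

**Proposition 2.7.** *Suppose that $Q(Y_n\in G\text{ infinitely often})<1$. Then $\limsup\log n/\beta_n\le d$. If, moreover, $V_n(x)=V_n(y)$ for all $n$ whenever $x,y\in D$ and $U(x)=U(y)$, then (C) fails.*

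**Proof.** *Step 1: the first assertion.* There is $u>\min U$ such that $\liminf U(Y_n)=u$ with positive probability. Put $R=\{U\ge u\}$ and $A=\{U=u\}$. By Lévy's zero–one law there are arbitrarily large $s_0$, and states of $A$, such that the chain started there at time $s_0$ stays in $R$ forever with probability at least $1/2$.

Kill this chain when it leaves $R$, and also when it ends an epoch outside $A$. Let $\nu_n$ be the subprobability law of the surviving chain. By Lemma 2.4 and (2.1), for large $s_0$,

$$\nu_n(A)\ge\tfrac14,\qquad\nu_n(R\setminus A)\preceq e^{-\Delta b}. \tag{2.5}$$

Take $v=V(a_0)$ with $a_0\in A$, choosing $a_0\in D$ if possible. Then $\pi=e^{o(b)}$ on $A$. In each epoch take $\nu=\nu_s$, and stop on leaving $R$ or at time $t$. Thus $\pi(x)f(x)=\sum_{s\le n<t}\nu_n(x)$, and $f=0$ on $R^c\supset G$. Lemma 2.3(2) gives $\|f\|\preceq L$. Then Lemma 2.3(1) gives

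$$\sum_{s\le n<t}\nu_n(x)\preceq e^{b(H(x,G)-u)}+\eta L,\qquad x\in A. \tag{2.6}$$

Sum over $A$ and use (2.5) to get $L\preceq e^{bd}$. By (2.1), $\limsup\log n/\beta_n\le d+\varepsilon$. Since $\varepsilon$ is arbitrary, the first assertion follows.

*Step 2: reduction to the deepest wells.* Assume now the hypothesis on ties, so that $\pi=\mu_0$ on $A\cap D$. Suppose, for a contradiction, that (C) holds.

Take $\varepsilon=\Delta/4$. By Step 1, level $l$ contains at most $e^{dl+o(l)}$ times. We can therefore subdivide the epochs, preserving (2.1), so that

$$\rho:=Le^{-bd}\le e^{-\varepsilon b}.$$

The sum of $\rho$ over level $l$ is at most $e^{o(l)}$. Consequently

$$\sum_I\tilde O(\zeta)<\infty,\qquad\text{where }\zeta=\rho^2+\rho\eta+e^{-\Delta b}. \tag{2.7}$$

Construct $\nu_n$ as in Step 1 with these epochs. In this step and the next we show that $\nu_n(A\cap D)\to0$. We may assume $A\cap D\ne\emptyset$.

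On $A\cap D$, the relation $H(x,y)<u+d$ is an equivalence. Let $\Gamma$ be a set of representatives, $[a]$ the class of $a$, and

$$w(a)=\mu_0([a]),\qquad g_n(a)=\frac{\nu_n([a])}{w(a)},\qquad\langle\psi,\psi'\rangle=\sum_{a\in\Gamma}w(a)\psi(a)\psi'(a).$$

Let $h_a=h_{a,(\Gamma\setminus\{a\})\cup R^c}$. For a function $\psi$ on $\Gamma$, bounded by a fixed constant, put $\hat\psi=\sum_a\psi(a)h_a$.

Every $y\in R^c$ has $H(y,G)<u+d=H(a,G)$, so $H(a,y)\ge u+d$. By (2.3), every edge current of $\hat\psi$ is therefore $\tilde O(e^{-bd})$. A point of $[a]$ is joined to $a$, and a point of $A\setminus D$ is joined to $G$, by a path on which $U\le u+d-\Delta$. The resistances on such a path are $\preceq e^{b(d-\Delta)}$. Hence

$$\hat\psi=\psi(a)+\tilde O(e^{-\Delta b})\ \text{ on }[a],\qquad\hat\psi=\tilde O(e^{-\Delta b})\ \text{ on }A\setminus D. \tag{2.8}$$

Apply (2.4) to $\hat\psi$, noting that $J_{\hat\psi}$ vanishes off $\Gamma\cup R^c$. By (2.5) and (2.8),

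$$\langle g_s-g_t,\psi\rangle=\sum_{a\in\Gamma}f(a)J_{\hat\psi}(a)+\tilde O(\rho\eta+e^{-\Delta b}). \tag{2.9}$$

The sum on the right is $\tilde O(\rho)$. The same argument on $(s,n]$ gives

$$\|g_n-g_s\|\preceq\rho+e^{-\Delta b},\qquad s\le n\le t. \tag{2.10}$$

For $x\in[a]$, Lemma 2.3(1), applied in both directions, gives $|f(x)-f(a)|\preceq e^{b(d-\Delta)}+\eta L$. Also $\sum_{x\in[a]}\mu_0(x)f(x)=w(a)\sum_{s\le n<t}g_n(a)$. Together with (2.10), these imply

$$f(a)=Lg_s(a)+\tilde O(L\rho+L\eta+e^{b(d-\Delta)}).$$

Substitution in (2.9) yields

$$\langle g_t-g_s,\psi\rangle=-L\,\mathcal E(\hat g_s,\hat\psi)+\tilde O(\zeta). \tag{2.11}$$

*Step 3: the deepest wells are emptied.* The matrix $\mathcal E(h_a,h_{a'})=J_{h_{a'}}(a)$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Thus $\mathcal E(\hat g_s,\hat\psi)\ge0$ for $\psi=g_s^{k-1}$, where $k\ge2$ is an integer. For this $\psi$, Taylor's formula, (2.10) and (2.11) give

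$$\langle g_t^k,1\rangle=\langle g_s^k,1\rangle-kL\,\mathcal E(\hat g_s,\hat\psi)+\tilde O(\zeta).$$

By (2.7), each $\langle g_s^k,1\rangle$ converges along the endpoints of the epochs. The case $k=2$ also gives

$$\sum_IL\,\mathcal E(\hat g_s,\hat g_s)<\infty. \tag{2.12}$$

All limit points of $(g_s)$ have the same weighted power sums for $k\ge2$, and hence the same set of nonzero values. So there are only finitely many limit points. By (2.10), $g_n$ converges, say to $g$.

Extend $g$ to $\{U\le u\}$, making it constant on each class and zero off $A\cap D$. By (2.8), $\hat g_s\to g$ on this set. Suppose that $x\in A\cap D$ and $x\to y$. Then $\sum_IL\operatorname{cap}(x,y)=\infty$ by (2.3), while

$$\mathcal E(\hat g_s,\hat g_s)\ge\operatorname{cap}(x,y)(\hat g_s(x)-\hat g_s(y))^2 .$$

So (2.12) forces $g(x)=g(y)$. Following a chain of arrows until it leaves $A\cap D$, we find $g=0$.

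*Step 4: the contradiction.* By (2.5), $\nu_n(A\setminus D)\ge1/5$ for large $n$. Summing (2.6) over $A\setminus D$ gives $L\preceq e^{b(d-\Delta)}$. By (2.1),

$$\sum_ne^{-\beta_n(d-\Delta/2)}<\infty .$$

On the other hand, a chain of arrows from $x\in D$ to $G$ contains a link $x'\to y'$ with

$$H(x',y')\ge U(x)+d\ge U(x')+d. \tag{2.13}$$

Since $V_n\to U$, we have $r_n(x',y')\le e^{-\beta_n(d-\Delta/2)}$ for large $n$. This contradicts $x'\to y'$. □

**Proof of the Main Theorem.** By Lemmas 2.1 and 2.2, almost surely $V_n=S_{K(n)}$ is tame and its arrows are exactly those defined by (1.2). Under (T) it also satisfies the hypothesis on ties in Proposition 2.7. Apply Lemma 2.5 and Propositions 2.6 and 2.7. □

## 3. Proofs of Theorems 1.1 and 1.2, and two examples

For $x\in D$, choose $z_x$ with $U(z_x)=U(x)+d$. Then $W_k^x=k(S_k(z_x)-S_k(x)-d)$ is a centred random walk. Its step variance is $\sigma_x^2$, and $\min_x\sigma_x=\sigma$.

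**Lemma 3.1.** *Under (T\*), condition (C) holds if and only if, for every $x\in D$,*

$$\Sigma_x:=\sum_n\exp\Big\{-\beta_n\Big(d+\frac{W^x_{K(n)}}{K(n)}\Big)\Big\}=\infty\quad\text{a.s.}$$

**Proof.** Almost surely, for large $k$, $S_k$ is an increasing function of $U$, and $H_{S_k}$ is the same function of $H$. If all $\Sigma_x$ diverge, every point of $D$ therefore has an arrow to $G$. So has every other point outside $G$, since its barrier is smaller than $d$. Conversely, under (C), the link in (2.13) has $r_n(x',y')$ eventually at most the $n$th term of $\Sigma_x$. □

By Lemma 2.2, each $\Sigma_x$ diverges with probability $0$ or $1$. We also use the following fact:

$$\text{if }a_n\ge0,\ \sum a_n=\infty\text{ and }\liminf P(\Omega_n)>0,\text{ then }P\Big(\sum a_n1_{\Omega_n}=\infty\Big)>0. \tag{3.1}$$

Indeed, otherwise $\sum_{n\le M}a_n1_{\Omega_n}/\sum_{n\le M}a_n$ would tend to zero a.s., and hence in mean. We drop the superscript $x$ from $W$.

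**Proof of Theorem 1.1.** *Part 3.* Suppose that $\liminf K(n)/\log^2n>0$ and that (H) fails. We show that $\Sigma_x<\infty$. The terms with $d\beta_n>4\log n$ are eventually at most $n^{-2}$. For the others, $\beta_n/K(n)\le C/\sqrt{K(n)}$.

Let $X_i$ be the steps of $W$, and $X_i'=X_i1\{|X_i|\le\sqrt i\}$, with partial sums $W_k'$. Since the variance is finite, $W_k-W_k'$ is eventually constant. Moreover $|EX_i'|\le\sigma_x^2/\sqrt i$. For $0\le\gamma\le C/\sqrt k$,

$$Ee^{-\gamma W_k'}\le\prod_{i\le k}\big(1+\gamma\sigma_x^2/\sqrt i+e^C\gamma^2\sigma_x^2\big)\le\exp\{(2C+e^CC^2)\sigma_x^2\}.$$

With $W'$ in place of $W$, the remaining terms thus have summable expectations. Hence $\Sigma_x<\infty$ a.s.

Suppose next that $\liminf K(n)/\log^2n=0$. Put $n_0=0$, and choose $n_i\ge2n_{i-1}$ with $\log n_i\ge i\sqrt{K(n_i)}$. Set $d\beta_n=\log(i^2n_i)$ for $n_{i-1}<n\le n_i$. Then $\sum e^{-\beta_nd}\le\sum i^{-2}<\infty$. On the event $\{W_{K(n)}\le-\sqrt{K(n)}\}$, the $n$th term of $\Sigma_x$ is at least $e^{i/d}/(i^2n_i)$. These bounds have infinite sum. The central limit theorem and (3.1) give $\Sigma_x=\infty$.

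*Part 1.* If (H) holds, apply (3.1) with $a_n=e^{-\beta_nd}$ and $\Omega_n=\{W_{K(n)}\le0\}$. If (H) fails, take $K(n)=n$ and use part 3.

*Part 2.* If $\limsup\log n/\beta_n<d$, then $\Sigma_x<\infty$ by the law of large numbers. Otherwise put $n_0=0$, and choose positive integers $n_i\ge2n_{i-1}$ with $\log n_i\ge(d-1/i)\beta_{n_i}$. Set $K(n)=i$ for $n_{i-1}<n\le n_i$. A nondegenerate centred walk has $W_i\le-1$ infinitely often. For each such $i>1/d$, the terms of $\Sigma_x$ with $K(n)=i$ are at least $1/n_i$, so their sum is at least $1/2$. □

**Proof of Theorem 1.2.** The late terms of $\Sigma_x$ are decreasing functions of $\beta_n$. It therefore suffices to study this series for a constant $\theta_n=\theta>0$; the resulting sequence $\beta_n$ need not be monotone. Observe that

$$F_n=\max_{0\le z\le\sqrt{2\ell_n}}\big(\lambda_nz+\ell_n-z^2/2\big),\qquad\lambda_n\sqrt{2\ell_n}\le F_n=o(\log n). \tag{3.2}$$

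In particular $\beta_n\sim\log n/d$. Also $\log\log K(n)\sim\ell_n$.

By Strassen's (1964) invariance principle, $W$ can be realized together with a standard Gaussian random walk $\widetilde W$ so that $W_k=-\sigma_x\widetilde W_k+o(\sqrt{k\log\log k})$ a.s. Put $Z_n=\widetilde W_{K(n)}/\sqrt{K(n)}$. The law of the iterated logarithm gives $\limsup|Z_n|/\sqrt{2\ell_n}\le1$. By (3.2), the $n$th term of $\Sigma_x$ is a.s.

$$\frac1{n\log n}\exp\Big\{\frac{\sigma_x}{\sigma}\lambda_nZ_n-(\theta+o(1))F_n\Big\}. \tag{3.3}$$

Let $\theta>\theta'>1$, and choose $x$ with $\sigma_x=\sigma$. For large $n$ we may take $z=Z_n^+/\theta'$ in (3.2), obtaining

$$\lambda_nZ_n-\theta'F_n\le Z_n^2/(2\theta')-\theta'\ell_n .$$

Thus (3.3) is eventually at most $e^{Z_n^2/(2\theta')}/(n\log n\,(\log\log n)^{\theta'})$. These bounds have summable expectations, so $\Sigma_x<\infty$ a.s.

Now let $\theta<\theta'<1$, and let $x\in D$ be arbitrary. Then (3.3) is eventually at least $\chi_n/(n\log n)$, where

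$$\chi_n=1\{Z_n\ge0\}\min\{1,e^{\lambda_nZ_n-\theta'F_n}\}.$$

Let $z_n$ be the maximizer in (3.2). On $\{Z_n\ge\theta'z_n\}$ we have $\chi_n\ge\exp\{-\theta'(\ell_n-z_n^2/2)\}$. Since $\theta'<1$, this event has probability at least $c_0e^{-\theta'z_n^2/2}$, with $c_0>0$ independent of $n$. Hence $E\chi_n\ge c_0(\log\log n)^{-\theta'}$, and $\sum E\chi_n/(n\log n)=\infty$.

By regular variation, the sums of $1/(n\log n)$ over the blocks $2^j\le K(n)<2^{j+1}$ are bounded. The truncation in Lemma 2.2 therefore costs only a constant factor. That lemma, applied to $\widetilde W$, gives $\Sigma_x=\infty$ a.s. Lemma 3.1 and the Main Theorem complete the proof. □

In both examples below the states lie on a line, each neighbour is proposed with probability $1/2$, and $d=1$.

**Example 3.1.** Take the states $x,z_1,\dots,z_{2M},x^*$. Let $\xi_k$ be the steps of a simple random walk $W$ on $\mathbb Z^M$, and put

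$$U_k(x)=1,\qquad U_k(z_{2i-1})=2+\xi_k^{(i)},\qquad U_k(z_{2i})=2-\xi_k^{(i)},\qquad U_k(x^*)=0 .$$

Let $\beta_n=\log n$ and $K(n)=1+\lfloor\log n\rfloor$. Then (H) and (T) hold, and each $z_i\to x^*$.

The empirical barrier from $x$ to $x^*$ is $1+\|W_k\|/k$. Since $\sum_{n:K(n)=k}1/n\to1$, the series $\sum r_n(x,x^*)$ lies between constant multiples of $\sum e^{-\|W_k\|}$ and $\sum e^{-\|W_k\|/2}$. It diverges if $W$ is recurrent, and has finite mean if $W$ is transient. By Pólya's theorem, *the algorithm succeeds if and only if $M\le2$.*

Now insert a noiseless state of energy $1$ between each two consecutive $z_i$. The series $\sum r_n(x,x^*)$ is unchanged, and (T) still holds. Each new trap, and $x$, is separated from the next minimum by a barrier $1\pm W_k^{(i)}/k$. By (3.1) these steps are all arrows, so *the algorithm now succeeds for every $M$*. The added traps let the chain cross the saddles one at a time, each while it is underestimated. Thus the chains in (C) cannot be replaced by single arrows.

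**Example 3.2.** Take the states $x_1,z_1,x_2,z_2,x^*$, with

$$U_k=(1,\ 2,\ 1+\xi_k,\ 2+\xi_k,\ 0),$$

where the $\xi_k$ are independent fair signs with partial sums $W_k$. Choose $k_j$ increasing so fast that $P(W_{k_j}\ge1\mid\xi_1,\dots,\xi_{k_{j-1}})\ge1/3$. Stage $j$ consists of $L_j=2\lceil e^{b_j}/j\rceil$ steps with $K=k_j$ and $\beta=b_j=k_j\log(2j)$.

Then $2/j\le L_je^{-b_j}\le4/j$, so (H) holds. By (3.1), every other state has an arrow to $x^*$, so (C) holds.

Start at $x_1$ at the beginning of stage $J$, stop on reaching $z_2$, and average over the sample. Let $y_j$ be the probability of being in $\{z_1,x_2\}$ at the end of stage $j$. The probability of a jump out of $x_1$ during stage $j$ is at most $2/j$.

If $W_{k_j}\ge1$, the barrier from $x_2$ to $z_1$ is at most $1-1/k_j$. The chain then leaves $\{z_1,x_2\}$ within any two steps with probability at least $je^{-b_j}/2$. It therefore leaves during the stage with probability at least $1-e^{-1/2}>1/3$. Hence

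$$y_j\le\tfrac89y_{j-1}+2/j,$$

and $y_j=O(1/j)$ uniformly in $J$.

The probability of being stopped in stage $j$ is at most $(y_{j-1}+2/j)\,2/j=O(j^{-2})$. For large $J$ these probabilities have sum less than $1$. Started at $x_1$ at time $0$, the chain stays there until stage $J$ with positive probability, independently of the sample. So *the algorithm does not succeed*.

## 4. Unsolved problems

The Main Theorem gives no exact criterion when the deepest minima have accidental ties and $\limsup\log n/\beta_n=d$. Example 3.2 shows that the noise can then drive the chain away from the exit. A criterion for this case will have to involve more than the series (1.2) taken separately.

At the boundary $\theta_n\to1$ in Theorem 1.2, the test (1.2) still decides convergence. We do not know whether it can be reduced to an explicit integral test involving only $\sigma$. We also have no rate of convergence for the schedules that violate (H).
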